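\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{\bf A Doubly Logarithmic Limit on the Number of Jumps in HyRRT Motion Plans for Locally Steerable Hybrid Systems with Low-Dimensional Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

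\begin{document}
\maketitle

\begin{abstract}
This paper establishes a limit on the motion plans that HyRRT, the rapidly-exploring random trees algorithm for hybrid systems, can generate. Suppose that the jump map takes values in a subset of $\R^n$ of dimension $d<n$. Suppose also that this set has a connected neighborhood, a few flow steps wide and disjoint from the jump set, in which one random flow moves the state in every direction with a controlled density. We prove that, almost surely, no branch of the tree after $k$ iterations has more than $(1+o(1))\log\log k/\log(n/d)$ jumps if $d>0$, or more than $\log^*k+O(1)$ jumps if $d=0$. Approximating a motion plan with $J$ jumps therefore takes a number of iterations that is at least doubly exponential in $J$, or a tower of exponentials. For all integers $n>d\ge1$, a single integrator with a linear reset attains the bound on the number of jumps, including its constant, for every small inflation and step length. For the same system, the probability that HyRRT ever finds a plan $\epsilon$-close to a given one-jump plan tends to zero with $\epsilon$. Thus, the closeness conclusion of the probabilistic completeness theorem for HyRRT is false, although the goal is reached almost surely.
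\end{abstract}

\section{Introduction}

A motion plan for a hybrid system specifies where the state goes, and also how many jumps occur and when. The HyRRT algorithm of Wang and Sanfelice \cite{hyrrt,hyrrtlong} extends rapidly-exploring random trees (RRT) \cite{lavalle} to such systems. Its analysis builds on the probabilistic completeness proof in \cite{kleinbort}. The main theorem of \cite{hyrrt} considers Lipschitz data, inflated flow and jump sets, and a reference plan with piecewise-constant input and positive margins. It asserts that, after $k$ iterations, HyRRT has found a plan \emph{close to the reference plan}, except with probability $a\exp(-bk)$. Closeness is understood in the hybrid sense, so the two plans have the same number of jumps. The theorem does not say how $k$ must grow with that number.

Earlier work on the branches of such trees concerns systems without jumps. The geometric RRT converges almost surely to a suboptimal path \cite{karaman}. Its height is at most logarithmic \cite{anand}, and typical branches of the related nearest-neighbor tree have logarithmic length \cite{lichev}. The work closest to our negative result on closeness is by Moncton and Frew \cite{moncton}. They show that the stable sparse RRT algorithm can fail to keep any trajectory similar to a given one, because its pruning step discards the required segments. HyRRT does not prune, so that obstruction does not apply to it.

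This paper identifies an obstruction caused by the jumps themselves. We consider systems whose jump map takes values in a set of dimension $d<n$ and whose flows are steerable near that set, in the sense of Assumptions~\ref{as:thin} and~\ref{as:steer}. Away from that set, the dynamics and the obstacles are essentially unrestricted. Let $J_k$ be the largest number of jumps on a branch after $k$ iterations. Our results are the following.
\begin{enumerate}[label=\arabic*)]
\item Under these assumptions, almost surely, $J_k\le(1+o(1))\log\log k/\log(n/d)$ if $d>0$, and $J_k\le\log^*k+O(1)$ if $d=0$ (Theorem~\ref{th:main}). For $d>0$, approximating a plan with $J$ jumps thus takes at least $\exp((n/d-o(1))^J)$ iterations, however coarse the approximation.
\item For all integers $n>d\ge1$, the inflated single integrator in Example~\ref{ex:integrator} satisfies $J_k\sim\log\log k/\log(n/d)$ almost surely (Theorem~\ref{th:sharp}). Yet a positive fraction of the edges in its tree are jumps.
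\item In the same example, the probability of ever finding a plan $\epsilon$-close to a fixed one-jump plan tends to zero with $\epsilon$ (Theorem~\ref{th:never}). This contradicts the closeness conclusion in \cite{hyrrt}, even if the initial state of the reference plan is a root. It does not concern the ability of HyRRT to reach the final set.
\end{enumerate}

The growth rate has a simple heuristic explanation. The vertices created by jumps crowd a thin set, so they are selected only about $k^{d/n}$ times in $k$ iterations. A vertex created at iteration $s$ is an ancestor of about a fraction $1/s$ of the later vertices. Hence, a branch that leaves the thin set at iteration $s$ does so again only near iteration $s^{n/d}$. Our proofs follow branches backward, an idea used for nearest-neighbor trees in \cite{aldous,anand}. In those trees the points are independent, whereas here each state depends on its parent. We handle this dependence by conditioning on all the states, which makes the parents independent.

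Section~\ref{sec:prelim} fixes notation and recalls the needed background. Section~\ref{sec:problem} states the problem and introduces the example. Section~\ref{sec:process} describes HyRRT as a random process. Section~\ref{sec:analysis} proves the general bound. Section~\ref{sec:example} returns to the example to prove sharpness and the failure of closeness.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, $e_n$ for the last coordinate vector, and $\mu$ for Lebesgue measure. For $M\subset\R^n$, let $M_r:=M+r\B$. Logarithms are natural, and $\log^*k$ is the number of times the logarithm must be applied to $k$ to obtain a value at most $1$. We write $a\lesssim b$ if $a\le Kb$ for a deterministic constant $K$ that depends only on the problem data and on parameters held fixed. The letters $c$ and $K$ denote positive constants of this kind, which may change between occurrences.

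\subsection{Preliminaries}
A hybrid system $\mathcal H=(C,f,D,g)$ with state $x\in\R^n$ and input $u\in\R^m$ is given by \cite{goebel}
\[
\dot x=f(x,u)\quad (x,u)\in C,\qquad\qquad x^+=g(x,u)\quad (x,u)\in D .
\]
The projections of $C$ and $D$ onto the state space are $C'$ and $D'$. Their projections onto the input space are $U_C$ and $U_D$. A solution pair $(\phi,u)$ is parameterized by $(t,j)$, where $t$ is the elapsed flow time and $j$ is the number of jumps made so far. The next two notions are those used in \cite{hyrrt}.

\begin{definition}[$(\tau,\epsilon)$-closeness]\label{def:close}
Hybrid arcs $\phi$ and $\phi'$ are $(\tau,\epsilon)$-close if each $(t,j)\in\dom\phi$ with $t+j\le\tau$ admits $(t',j)\in\dom\phi'$ with $|t-t'|<\epsilon$ and $|\phi(t,j)-\phi'(t',j)|<\epsilon$, and the same holds with $\phi$ and $\phi'$ exchanged. If their domains end at $(T,J)$ and $(T',J')$, we call them \emph{$\epsilon$-close} when this holds with $\tau=\max\{T+J,T'+J'\}$. In that case, $J=J'$.
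\end{definition}

\begin{definition}[$\delta$-inflation]
The $\delta$-inflation of $\mathcal H$ keeps $f$ and $g$ and replaces $C$ and $D$ by $C_\delta:=C+(\delta\B\times\delta\B)$ and $D_\delta:=D+(\delta\B\times\delta\B)$.
\end{definition}

We use L\'evy's extension of the Borel--Cantelli lemma \cite[Theorem 12.15]{williams}. Let $(\cF_k)$ be a filtration, let $E_k\in\cF_k$, and let $p_k:=\Pr(E_k\mid\cF_{k-1})$. Almost surely, either $\sum_kp_k<\infty$ and finitely many $E_k$ occur, or $\sum_kp_k=\infty$ and $\sum_{i\le k}\mathbf 1_{E_i}\sim\sum_{i\le k}p_i$. We also use the Chernoff bound: a binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$.

\section{Problem Statement and Example}\label{sec:problem}

A motion planning problem consists of a hybrid system, an initial set $X_0$, a final set $X_f$, and an unsafe set $X_u$ of state-input pairs. A motion plan is a solution pair that leads from $X_0$ to $X_f$ and avoids $X_u$. Each plan found by HyRRT is represented by a \emph{branch}, that is, a path of its search tree that starts at a root.

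\begin{problem}
Let HyRRT run without stopping, and let $J_k$ be the largest number of jumps on a branch after $k$ iterations. Determine how fast $J_k$ can grow, and whether the tree eventually contains a motion plan that is $\epsilon$-close to a given one.
\end{problem}

The following system serves as the extremal case throughout.

\begin{example}[Single integrator with a reset]\label{ex:integrator}
Let $n>d\ge1$ be integers, let $m=n$, and let $P:\R^n\to\R^n$ set the last $n-d$ coordinates to zero. Consider
\[
f(x,u):=u,\quad C:=\B\times\B,\qquad g(x,u):=\tfrac14Pu,\quad D:=\partial\B\times\B,
\]
with $X_0:=\frac18\B$, $X_f:=\frac12e_n+\frac18\B$, and $X_u:=\emptyset$. From the origin, the constant input $e_n$ leads to the unit sphere in time $1$, where a jump returns the state to the origin. Repeating this $J$ times and then flowing for time $1/2$ gives a motion plan with state trajectory $\phi_J$.

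The maps $f$ and $g$ are linear. The input of $\phi_J$ is constant, and the balls of radius $\delta'\le1/8$ about its endpoints lie in $X_0$ and $X_f$. Hence, the system and $\phi_J$ meet the hypotheses of the main theorem of \cite{hyrrt}. That theorem then claims that HyRRT, applied to the $\delta$-inflation, finds a plan $\min\{\delta,\delta'\}$-close to $\phi_J$ with probability at least $1-a\exp(-bk)$.

Whenever we refer to this example, HyRRT is applied to the $\delta$-inflation for a fixed $\delta\in(0,1/4]$, with a fixed maximal flow duration $T_m\in(0,1/12]$.
\end{example}

\section{HyRRT as a Random Process}\label{sec:process}

\subsection{Overview}\label{sec:algorithm}
In this section and the next, $(C,f,D,g)$ denotes the system given to the algorithm, whether inflated or not. We take $C'$ compact, and we assume that all data are Borel and that the uniform distributions below exist. We use the constant inputs and uniform sampling of \cite{hyrrt}, with $C'$ and $D'$ as the constraint sets of the nearest-neighbor searches.

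Fix $p_n,p_{fg}\in(0,1)$ and $T_m>0$. The tree starts from a nonempty finite set of roots in $X_0$, labeled by nonpositive integers. If the roots are random, we condition on them. Iteration $k=1,2,\dots$ consists of the following steps.
\begin{enumerate}[label=\textbf{Step \arabic*}:,leftmargin=52pt]
\item With probability $p_n$, draw $z_k$ uniformly from $C'$ and select the vertex $v_k$ nearest to $z_k$ among those in $C'$. Otherwise, do the same with $D'$. If there is no candidate, the iteration ends. Ties are broken by any rule, possibly random, that uses only the states and labels of the vertices.
\item Flow if $v_k$ lies in $C'\setminus D'$, and jump if it lies in $D'\setminus C'$. If it lies in both sets, flow with probability $p_{fg}$ and jump otherwise.
\item To flow, draw $u_k\in U_C$ and $t_k\in[0,T_m]$ uniformly and independently. Apply $u_k$ for time $t_k$, or until the solution can no longer stay in $C$. To jump, draw $u_k\in U_D$ uniformly and apply $g$ if the state-input pair is in $D$.
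\item If this produces a nontrivial solution pair that avoids $X_u$, add a vertex with label $k$ and parent $\pi(k):=v_k$. Its state $x_k$ is the final state of that solution pair.
\end{enumerate}

A vertex is said to lie in a set if its state does. A \emph{reset vertex} is one created by a jump. The \emph{ancestral line} of $v$ is the sequence $v,\pi(v),\pi(\pi(v)),\dots$. Let $\cF_k$ be the history through iteration $k$. The \emph{weight} of a set $S$ of vertices at iteration $k$ is
\[
w_k(S):=\Pr(v_k\in S\mid\cF_{k-1}).
\]
For $k\ge8$, define the decreasing sequences
\[
R_k:=\Big(\frac{\log^2k}{k}\Big)^{1/n},\qquad \eta_k:=(\log k)^{-(4n+2)} ,
\]
and use $R_8$ and $\eta_8$ for smaller $k$. A flow at iteration $k$ is \emph{short} if $t_k<\eta_k$, and \emph{long} otherwise.

\subsection{Covering of Steerable Regions}
The first lemma shows that the tree covers a steerable region at scale $R_k$.

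\begin{lemma}\label{lem:cover}
Let $W\subset C'$ be a compact connected union of closed balls of radius $\ell_0>0$. Suppose that, whenever the selected vertex has state $x\in W$, the iteration adds a vertex in each Borel set $Z\subset W\cap(x+\ell_0\B)$ with probability $\gtrsim\mu(Z)$. Let $\cE_k$ be the event that each closed ball of radius $R_k/2$ contained in $W$ contains a vertex with label less than $k$. Then the following hold:
\begin{enumerate}[label=\arabic*)]
\item For large $k$, on $\cE_k$, each $y\in W$ is within $R_k$ of a vertex in $W$, and the vertices in $W\cap(y+\ell_0\B)$ have weight $\gtrsim1$. Moreover, iteration $k$ adds a vertex in each Borel set $Z\subset W$ with conditional probability $\gtrsim\mu(Z)$.
\item Almost surely, if some vertex lies in $\interior W$, then $\cE_k$ holds for all large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $y\in W$ lies in a ball of radius $R_k/2$ contained in $W$, which gives the first claim in 1). The other two claims need only that each point of $W$ is within $\ell_0/4$ of a vertex in $W$. Call such a tree \emph{coarsely dense}. Choose a ball $a+(\ell_0/2)\B\subset W$ that contains $y$. If $z_k$ is drawn from $C'$ and $|z_k-a|\le\ell_0/4$, then $v_k$ lies in this ball. This gives the bound on the weight. The last claim follows by integrating it over $y\in Z$.

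To prove 2), let $O$ be the closure of the set of all vertex states in $\interior W$ that are ever created. Let $x$ be such a state, and let $Z\subset W\cap(x+(\ell_0/2)\B)$ be an open ball with rational center and radius. At each later iteration, the sample falls so near $x$ that $v_k$ lies in $W\cap(x+(\ell_0/2)\B)$, with a probability bounded below in terms of $x$. Hence, $Z$ almost surely receives a vertex. Since $\interior W$ is dense in $W$, the set $O$ contains all points of $W$ at distance less than $\ell_0/2$ from $x$. Thus, $O$ is open and closed in $W$, so $O=W$ if $O$ is nonempty. By compactness, the tree is then coarsely dense after finitely many iterations.

Cover $W$ by $O(k)$ balls of radius $R_k/4$. Each ball of radius $R_k/2$ in $W$ contains one of them. If the tree is coarsely dense by iteration $k/2$, each covering ball contained in $W$ is missed by all iterations in $(k/2,k)$ with probability at most $\exp(-c\log^2k)$. A union bound and the Borel--Cantelli lemma give 2).
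\end{proof}

\subsection{Conditional Independence of the Parents}
HyRRT uses the states of the vertices but never their parents. To exploit this, declare some vertices \emph{hidden}, by a rule that depends only on their state and their \emph{kind}: jump, short flow, or long flow. The \emph{record} $O_k$ of iteration $k$ states whether a vertex was added. If so, it also gives the state and the kind of that vertex and, unless the vertex is hidden, its parent. Let $\cG$ be the $\sigma$-field generated by all the records. The weights and the events $\cE_k$ are $\cG$-measurable.

\begin{lemma}\label{lem:indep}
Given $\cG$, the parents of the hidden vertices are independent. Suppose that selecting $v$ at iteration $k$ produces a hidden vertex of a given kind with density $h_k(v,\cdot)$, relative to a measure that does not depend on $v$. Then, for a hidden vertex $k$ of that kind,
\begin{equation}\label{eq:bayes}
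\Pr(\pi(k)=v\mid\cG)=\frac{w_k(v)\,h_k(v,x_k)}{\sum_{v'}w_k(v')\,h_k(v',x_k)} .
\end{equation}
\end{lemma}

\begin{proof}
The conditional law of $(O_k,\pi(k))$ given $\cF_{k-1}$ is a function of $O_1,\dots,O_{k-1}$. Hence, the joint law of the first $N$ such pairs factors as
\[
\prod_{k\le N}\Pr(\mathrm dO_k\mid O_1,\dots,O_{k-1})\ \prod_{k\le N}\Pr(\pi(k)\mid O_1,\dots,O_k).
\]
Given $O_1,\dots,O_N$, the parents are therefore independent, with laws that do not depend on $N$. Letting $N\to\infty$ proves the first claim. Formula \eqref{eq:bayes} is Bayes' rule.
\end{proof}

In particular, given $\cG$, each ancestral line is a Markov chain.

\section{Analysis of the Number of Jumps}\label{sec:analysis}

\subsection{Preliminaries about Low-Dimensional Resets}
The first assumption says that jumps land in a set of dimension at most $d$.

\begin{assumption}\label{as:thin}
There are a compact set $M\supset g(D)$ and a real number $d\in[0,n)$ such that $\mu(M_r)\lesssim r^{n-d}$ for all $r\in(0,1]$.
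\end{assumption}

We write $\beta:=d/n$. Let $Q_\eta(x,Z)$ be the probability that a flow from $x$ draws a duration of at least $\eta$ and adds a vertex in $Z$. The second assumption says that the system is steerable near $M$.

\begin{assumption}\label{as:steer}
There are $\ell\ge\ell_0>0$, $A\ge1$, and $\eta_*\in(0,1)$ such that
\begin{enumerate}[label=\arabic*)]
\item $|f|\le\ell/T_m$ on $C$;
\item $M_{4\ell}$ is connected and contained in $C'\setminus D'$;
\item for all $x\in M_{4\ell}$ and $\eta\in(0,\eta_*]$, the measure $Q_\eta(x,\cdot)$ has a Lebesgue density $q_\eta(x,\cdot)\le A\eta^{-A}$, and $q_\eta(x,y)\ge1/A$ whenever $|y-x|\le\ell_0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption~\ref{as:thin} holds if $g$ is bounded on $D$ and assigns constants to $n-d$ coordinates. Assumption~\ref{as:steer} holds for small $T_m$ if $M$ is connected and the system is fully actuated near $M$, in the following sense. Let $f(x,u)=f_0(x)+G(x)u$ be continuously differentiable and bounded on $C$, with $m=n$ and $U_C$ compact and convex. Let $V$ be a compact neighborhood of $M$ with $V\cap D'=\emptyset$ and $V\times U_C\subset C\setminus X_u$. Suppose that, for each $x\in V$, the matrix $G(x)$ is invertible and $f(x,\cdot)$ vanishes at an interior point of $U_C$.

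Indeed, the endpoint of a flow of duration $t$ then has derivative $tG(x)+O(t^2)$ with respect to $u$. For small $t$, its density is therefore $\lesssim t^{-n}$ everywhere, and $\gtrsim t^{-n}$ on a ball of radius $\gtrsim t$ about $x$. Integration over $t$ gives item 3).
\end{remark}

In the rest of this section, the hidden vertices are those created by a long flow that ends in $M_{2\ell}$. The next lemma shows that a branch must take an unlikely step between any two late jumps.

\begin{lemma}\label{lem:exit}
Suppose that Assumptions~\ref{as:thin} and~\ref{as:steer} hold. There is a constant $B$ such that, almost surely on the event that a reset vertex is ever created, there are a $\cG$-measurable integer $k_0$ and a $\cG$-measurable set $S$ of vertices with the following properties. Call a hidden vertex an \emph{exit} if its parent belongs to $S$.
\begin{enumerate}[label=\arabic*)]
\item For each hidden vertex $k\ge k_0$ and each vertex $v$,
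\[
\Pr(\pi(k)=v\mid\cG)\le\frac{\log^Bk}{k},\qquad \Pr(k\text{ is an exit}\mid\cG)\le k^{\beta-1}\log^Bk .
\]
\item On each branch, there is an exit between any two reset vertices with labels at least $k_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cover} with $W=M_{4\ell}$. A reset vertex lies in $\interior W$, so $\cE_k$ holds for all large $k$.

We first bound the weights on $\cE_k$, for large $k$. A vertex $v$ in $M_{3\ell}$ is not in $D'$, so it can be selected only by a sample from $C'$. If $v$ is nearest to $z_k$, then it is also nearest to each point of the segment from $x_v$ to $z_k$. The points of this segment within $\ell$ of $x_v$ belong to $W$, and hence are within $R_k<\ell$ of a vertex in $W$. Therefore, $|z_k-x_v|\le R_k$. It follows that
\begin{equation}\label{eq:weights}
w_k(v)\lesssim\frac{\log^2k}{k}\quad\text{for $v$ in $M_{3\ell}$},\qquad
w_k(\text{reset vertices})\lesssim\mu(M_{R_k})\lesssim k^{\beta-1}\log^2k .
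\end{equation}

Next, we control the short flows. The \emph{cluster} $\Gamma(i)$ of a vertex $i$ initially consists of $i$. A later vertex $k$ joins it if $\cE_k$ holds and $k$ is created by a short flow from a member of $\Gamma(i)$ that lies in $M_{3\ell}$. By \eqref{eq:weights}, a cluster of size $p$ grows at iteration $k$ with conditional probability at most $p\,a_k$, where $a_k:=K\eta_k\log^2k/k$ is summable. Summing over the first $p$ times at which it grows gives, for large $i$,
\[
\Pr(\#\Gamma(i)>p)\le p!\sum_{i<k_1<\dots<k_p}a_{k_1}\cdots a_{k_p}\le\Big(\sum_{k>i}a_k\Big)^p\le e^{-2p}.
\]
Taking $p=\lceil\log i\rceil$ shows that, almost surely, $\#\Gamma(i)\le2\log i$ for all large $i$.

Let $I$ be the set of vertices created by a short flow from a reset vertex. By \eqref{eq:weights} and L\'evy's lemma, $I$ has at most $k^\beta\log^4k$ elements below $k$, for all large $k$. A short flow at iteration $k$ moves the state by at most $\ell\eta_k/T_m$, and $\eta_i\log i\to0$. Hence, $\Gamma(i)$ lies in $M_\ell$ for all large $i\in I$.

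The parents of short flows are recorded, so all these properties are determined by $\cG$. Choose a $\cG$-measurable $k_0$ beyond which they hold, together with $\cE_k$. Let $S$ consist of all reset vertices and of the clusters $\Gamma(i)$ with $i\in I$ and $i\ge k_0$. Then $S$ lies in $M_\ell$, and each vertex $k\ge k_0$ created by a short flow from $S$ belongs to $S$. Moreover, \eqref{eq:weights} gives $w_k(S)\lesssim k^{\beta-1}\log^7k$ for $k\ge k_0$.

Only vertices in $M_{3\ell}$ can have hidden children, and for them $h_k(v,\cdot)=q_{\eta_k}(x_v,\cdot)$ on $M_{2\ell}$. This density is at most $A\eta_k^{-A}$. The denominator in \eqref{eq:bayes} is $\gtrsim1$ by Lemma~\ref{lem:cover} and the lower bound on $q_{\eta_k}$. This proves 1) for a suitable $B$, after increasing $k_0$ if necessary.

To prove 2), follow the branch from the earlier reset vertex. The next jump starts in $D'$, which is disjoint from $M_\ell$, so the branch leaves $S$ before that jump. The first vertex outside $S$ is created by a flow from $S$. This flow is not short, and it ends in $M_{2\ell}$. The vertex is therefore an exit.
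\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:main}
Let HyRRT be run as in Section~\ref{sec:algorithm}, from any finite set of roots, on a problem that satisfies Assumptions~\ref{as:thin} and~\ref{as:steer}. Then, almost surely,
\[
\limsup_{k\to\infty}\frac{J_k}{\log\log k}\le\frac1{\log(n/d)}\quad\text{if }d>0,
\qquad
\sup_k\,(J_k-\log^*k)<\infty\quad\text{if }d=0 .
\]
\end{theorem}

\begin{proof}
If no reset vertex is ever created, then $J_k=0$. Otherwise, condition on $\cG$ and apply Lemma~\ref{lem:exit}. By its item 2), it suffices to bound the number of exits on a branch.

Fix a vertex and consider its ancestral line. Let $s\ge k_0$ and $L:=\log^B(2s)$. From a hidden vertex in $[s,2s)$, the label decreases by more than $s/(2L)$ with probability at least $1/2$, since each possible parent has probability at most $L/s$. At most $2L+1$ such decreases can start in $[s,2s)$. Hence, the expected number of hidden vertices of the line in $[s,2s)$ is at most $4L+2$. The expected number of exits among them is at most $(4L+2)Ls^{\beta-1}$. Summing over $s,2s,4s,\dots$ gives, for all large $s$ and every starting vertex,
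\begin{equation}\label{eq:psi}
\Pr(\text{the line contains an exit with label}\ge s\mid\cG)\le\Psi(s):=s^{\beta-1}\log^{2B+1}s .
\end{equation}

Let $s_1\ge k_0$ be large, and let $s_2,s_3,\ldots\ge s_1$ be thresholds to be chosen. On a branch, list the exits with labels at least $s_1$ as $k_1<k_2<\cdots$. Call the branch \emph{early} if $k_r<s_r$ for some $r$. In that case, there is $i\ge1$ such that $k_r\ge s_r$ for all $r\le i$ and $k_{i+1}<s_{i+1}$.

Fix $i$. Take a union bound over the value $k$ of $k_{i+1}$, and follow the ancestral line of $\pi(k)$. The first exit on it must have label at least $s_i$, the next one at least $s_{i-1}$, and so on. By the strong Markov property and \eqref{eq:psi}, such a branch exists with probability at most
\begin{equation}\label{eq:early}
\Big(\sum_{s_1\le k<s_{i+1}}k^{\beta-1}\log^Bk\Big)\prod_{r=1}^i\Psi(s_r).
\end{equation}
We choose the thresholds so that the sum of \eqref{eq:early} over $i$ tends to zero as $s_1\to\infty$. Then, almost surely, there is a value of $s_1$ for which no branch is early.

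Suppose that $d>0$. Fix $\alpha\in(\beta,1)$ and $\kappa\in(0,(1-\alpha)/\alpha)$, and define
\[
\sigma_i:=\sum_{r\le i}\log s_r,\qquad s_{i+1}:=\max\{s_1,e^{\kappa\sigma_i}\}.
\]
If $s_{i+1}=s_1$, then \eqref{eq:early} vanishes. Otherwise, for large $s_1$, it is at most
\[
s_{i+1}^\alpha\, e^{-(1-\alpha)\sigma_i}=e^{-(1-\alpha-\alpha\kappa)\sigma_i}.
\]
Since $\sigma_i\ge i\log s_1$, the sum over $i$ tends to zero as required. Furthermore, $\sigma_{i+1}\ge(1+\kappa)\sigma_i$, so $\log s_{i+1}\ge\kappa(1+\kappa)^{i-1}$. A branch that is not early therefore has at most $\log\log k/\log(1+\kappa)+O(1)$ exits up to iteration $k$. Since $1+\kappa$ can be taken arbitrarily close to $1/\beta=n/d$, the first bound follows.

Suppose that $d=0$. Let $\gamma:=1/(4B+8)$ and $s_{i+1}:=\exp(s_i^\gamma)$. For large $s_1$, the numbers $y_i:=s_i^{\gamma/2}$ satisfy $y_{i+1}=\exp(\gamma y_i^2/2)\ge e^{y_i}$. The quantity \eqref{eq:early} is at most
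\[
(\log s_{i+1})^{B+2}s_i^{-1/2}=s_i^{-1/4}\le1/y_i ,
\]
so its sum over $i$ again tends to zero. Since $\log^*s_i\ge i-1$, the second bound follows.
\end{proof}

The theorem yields a lower bound on the time needed to approximate a plan.

\begin{corollary}\label{cor:time}
In the setting of Theorem~\ref{th:main}, fix for each $J$ a motion plan with $J$ jumps, whenever one exists. Let $N_J\le\infty$ be the first iteration at which some branch is $\epsilon$-close to it for some $\epsilon>0$. If $d>0$ and $1<\lambda<n/d$, then, almost surely, $N_J\ge\exp(\lambda^J)$ for all large $J$. If $d=0$, then, almost surely, $\log^*N_J\ge J-O(1)$.
\end{corollary}

\begin{proof}
By Definition~\ref{def:close}, $J_{N_J}\ge J$ whenever $N_J$ is finite. Apply Theorem~\ref{th:main}.
\end{proof}

\section{Sharpness and Failure of Closeness in the Example}\label{sec:example}

\begin{example}[Example~\ref{ex:integrator}, revisited]
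Let $\rho:=1+\delta$. The inflated system has input sets $\rho\B$, and the projections of its flow and jump sets are
\[
\Omega:=\rho\B,\qquad \Sigma:=\{x:1-\delta\le|x|\le\rho\}.
\]
Take $M:=\frac\rho4P\B$, $\ell:=\rho T_m$, $\ell_0:=\ell/2$, and $\eta_*:=T_m/2$. The set $M_{4\ell}$ is convex and lies in $\frac{35}{48}\B$, so it misses $\Sigma$. A flow that is stopped early ends on $\partial\Omega$, which cannot happen from $M_{4\ell}$. For $x\in\Omega$, the restriction of $Q_\eta(x,\cdot)$ to $\interior\Omega$ has density
\[
q_\eta(x,y)=\frac1{T_m\,\mu(\rho\B)}\int_\eta^{T_m}t^{-n}\,\mathbf 1\{|y-x|\le\rho t\}\,\mathrm dt .
\]
For $\eta\le\eta_*$, this gives
\begin{equation}\label{eq:kernel}
q_\eta(x,y)\lesssim\max\{\eta,|y-x|\}^{1-n},\qquad q_\eta(x,y)\gtrsim1\quad\text{if }|y-x|\le\ell_0 .
\end{equation}
Hence, Assumptions~\ref{as:thin} and~\ref{as:steer} hold.
\end{example}

From now on, $\cE_k$ is the event of Lemma~\ref{lem:cover} for $W=\Omega$. Almost surely, it holds for all large $k$. The sample $z_k$ has a density between two positive constants on $\Omega$. The shell $\Sigma$ is a union of balls of radius $\delta$. Thus, for large $k$, on $\cE_k$, we have $|z_k-x_{v_k}|\le R_k$ whichever set is sampled. Consequently,
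\begin{equation}\label{eq:exweights}
w_k(v)\lesssim\frac{\log^2k}{k}\quad\text{for every }v,\qquad w_k(\text{vertices in }M\cup\partial\Omega)\lesssim R_k .
\end{equation}
On the same event, iteration $k$ creates a reset vertex with probability at least $(1-p_n)(1-p_{fg})$. Its state $Pu_k/4$ is independent of the past and of its parent. By L\'evy's lemma, almost surely for all large $k$, the first $k$ iterations create $\gtrsim k$ reset vertices and $\lesssim k\eta_k$ vertices by short flows.

\subsection{Sharpness of the Constant}
We first show that the bound \eqref{eq:weights} on the weight of the reset vertices has the right exponent.

\begin{lemma}\label{lem:resetweight}
In Example~\ref{ex:integrator}, let $0<\gamma<1/(4n)$. Almost surely, for all large $k$, the reset vertices in $(\ell_0/2)\B$ have weight at least $k^{\beta-1-\gamma/2}$ at iteration $k$.
\end{lemma}

\begin{proof}
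Let $r:=k^{-(1+\gamma/4)/n}$. Choose a maximal set of points of $(\ell_0/4)P\B$ at mutual distances at least $7r$, and call them \emph{sites}. Their number is of order $r^{-d}=k^{\beta(1+\gamma/4)}$. On $\cE_i$, for large $i$, iteration $i$ creates a reset vertex within $r$ of a given site with probability $\gtrsim r^d$. Since $\beta(1+\gamma/4)<1$, the number $kr^d$ is a positive power of $k$. A union bound and the Borel--Cantelli lemma show that, for all large $k$, each site has a reset vertex within $r$ before iteration $k$.

Regard $(t_i,u_i)$ as drawn at every iteration, independently of $z_i$. If iteration $i$ creates a vertex in $M_{R_i}$ by a flow, then, for large $i$ and on $\cE_i$, we have $z_i+t_iu_i\in M_{2R_i}$. This has probability $\lesssim R_i^{n-d}$. By L\'evy's lemma, there are at most $k^\beta\log^4k$ such vertices below $k$, for all large $k$. Since $3r\le R_k\le R_i$ for $i<k$, only $o(r^{-d})$ vertices other than reset vertices lie within $3r$ of $M$.

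Hence, at least half of the sites have only reset vertices within $3r$. A sample within $r$ of such a site selects one of those vertices. Their total weight is therefore $\gtrsim r^{n-d}\ge k^{\beta-1-\gamma/4}$.
\end{proof}

\begin{theorem}\label{th:sharp}
In Example~\ref{ex:integrator}, with integers $n>d\ge1$, $\delta\in(0,1/4]$, $T_m\in(0,1/12]$, and any finite set of roots in $X_0$, almost surely,
\[
\lim_{k\to\infty}\frac{J_k}{\log\log k}=\frac1{\log(n/d)} .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} gives the upper bound. For the lower bound, call a vertex \emph{regular} if it is created by a long flow that ends in $\interior\Omega$. In this proof, the hidden vertices are the regular vertices and the reset vertices. We condition on the corresponding $\sigma$-field $\cG$, which determines all the almost sure properties stated so far in this section.

\emph{Transition probabilities.} For large $k$, we have $|z_k-x_{v_k}|\le R_k\le\eta_k$. By \eqref{eq:kernel}, this gives $q_{\eta_k}(x_{v_k},y)\lesssim|z_k-y|^{1-n}$. Integrate over the sample, separating $|z_k-y|\le\sigma$ from $|z_k-y|>\sigma$. For every set $S$ of vertices and every $\sigma>0$, we obtain
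\[
\sum_{v\in S}w_k(v)\,q_{\eta_k}(x_v,y)\lesssim\sigma+\sigma^{1-n}w_k(S).
\]
Optimizing over $\sigma$ bounds the sum by $Kw_k(S)^{1/n}$.

For a regular vertex, $h_k(v,\cdot)$ lies between $p_{fg}q_{\eta_k}(x_v,\cdot)$ and $q_{\eta_k}(x_v,\cdot)$. The denominator in \eqref{eq:bayes} is then between two positive constants, by the bound just proved and Lemma~\ref{lem:cover}. For a reset vertex, take the law of $Pu_k/4$ as the reference measure. Then $h_k(v,\cdot)$ is the probability of jumping from $v$, and the denominator is $\gtrsim1$. Hence, for large $k$,
\begin{align}
\Pr(\pi(k)\in S\mid\cG)&\lesssim w_k(S)^{1/n}&&\text{if $k$ is hidden},\label{eq:up}\\
\Pr(\pi(k)\in S\mid\cG)&\gtrsim w_k(S)&&\text{if $k$ is regular and $S$ lies in $x_k+\ell_0\B$}.\label{eq:low}
\end{align}

\emph{Exploration of the tree.} Fix $0<\gamma<1/(4n)$, and let $\theta:=\beta-3\gamma\in(0,1)$. For a large integer $J$, let $s_r:=J^{\theta^{-r}}$, so that $s_{r-1}=s_r^\theta$. We reveal parents one at a time, in stages $r=J,J-1,\dots,1$. A vertex is \emph{used} once its parent has been revealed. By Lemma~\ref{lem:indep}, the parent of an unused hidden vertex has the law \eqref{eq:bayes}, whatever has been revealed before.

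Consider stage $r$, and write $s:=s_r$. The stage begins with $\lceil s^{1-\gamma}\rceil$ distinct unused reset vertices with labels in $[s,s^{1/\theta})$. From each of them in turn, we run a \emph{trial} that follows its ancestral line. The trial continues as long as fewer than $s^{\gamma/4}$ steps have been made and the vertex just reached is regular, is unused, and has label at least $s^{1-\gamma/2}$. The trial \emph{succeeds} if it stops at a reset vertex in $[s^\theta,s)$ at which no earlier trial of the stage succeeded.

The stage is completed once $\lceil s^{\theta(1-\gamma)}\rceil$ trials have succeeded, and their endpoints begin the next stage. These endpoints are unused, because the only used reset vertices are starting vertices, whose labels are at least $s$. Stage $J$ can begin because the number of reset vertices grows linearly.

Stage $r$ uses $\lesssim s_r^{1-3\gamma/4}$ vertices, all with labels at least $s_r^{1-\gamma/2}$. Since $s_{r+1}\ge2s_r$ and $1-3\gamma/4\le(1-\gamma/2)(1-\gamma/4)$, the number of used vertices below any $k$ is always $\lesssim k^{1-\gamma/4}$.

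\emph{Success probability of a trial.} We claim that, for large $J$, each trial succeeds with probability at least $s^{\beta-1-\gamma}$, given the earlier trials.

Call a step from $k$ \emph{faulty} if $\pi(k)$ is not regular, is already used, or has label at most $k\eta_k$. Apart from those in $M\cup\partial\Omega$, there are $\lesssim k\eta_k$ such vertices. By \eqref{eq:exweights}, all of them together have weight $\lesssim\log^{-4n}k$. By \eqref{eq:up}, the step is faulty with probability $\lesssim\log^{-4}k$.

The same two estimates show that, for a small constant $c$, a step from $k$ lowers the label by at least $ck/\log^2k$ with probability at least $1/2$. Thus, the expected number of steps from $[2^i,2^{i+1})$ is $\lesssim i^2$. It follows that the expected number of steps from labels at least $s$ is $\lesssim\log^3s$, and that one of them is faulty with probability $\lesssim1/\log s$. Therefore, with probability at least $1/2$, the trial reaches an unused regular vertex in $[s\eta_s,s)$ within $\log^4s$ steps.

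Suppose next that the current state $y$ satisfies $|y|>\ell_0/2$. The vertices within $\ell_0/4$ of $y-\ell_0y/(2|y|)$ have weight $\gtrsim1$. By \eqref{eq:low}, with probability $\gtrsim1$, the next step is not faulty and lowers the norm of the state by at least $\ell_0/4$. A bounded number of such steps leads into $(\ell_0/2)\B$, and each divides the label by at most a fixed power of $\log s$. Hence, with probability $\gtrsim1$, the trial reaches an unused regular vertex $k\in[s^{1-\gamma/2},s)$ in $(\ell_0/2)\B$, with steps to spare.

At most $2s^\theta$ reset vertices below $k$ are excluded as successful endpoints. Their weight is $\lesssim s^\theta\log^2s/k$, which is $o(k^{\beta-1-\gamma/2})$ because $k^{\beta-\gamma/2}\ge s^{\beta-\gamma}$. By Lemma~\ref{lem:resetweight} and \eqref{eq:low}, the next step ends the trial with success with probability $\gtrsim k^{\beta-1-\gamma/2}\ge s^{\beta-1-\gamma/2}$. This proves the claim.

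\emph{Completion of all stages.} Until the stage is completed, its number of successes dominates a binomial count with mean at least $s^{\beta-2\gamma}=s^\gamma s^\theta$. For large $J$, this mean is at least twice the required number, and it is at least $J$. By the Chernoff bound, the stage fails with probability at most $e^{-J/8}$. Since $\sum_JJe^{-J/8}<\infty$, almost surely all stages are completed for all large $J$.

Each successful endpoint is a proper ancestor of a starting vertex of its stage. Hence, some branch has at least $J$ jumps by iteration $s_{J+1}$. Since $\log\log s_{J+1}=(J+1)\log(1/\theta)+\log\log J$ and $J_k$ is nondecreasing,
\[
\liminf_{k\to\infty}\frac{J_k}{\log\log k}\ge\frac1{\log(1/\theta)}.
\]
Letting $\gamma\to0$ finishes the proof.
\end{proof}

\begin{remark}
The slow growth is due to the nearest-neighbor selection. From any state of the example, a bounded number of successive random extensions produces a jump with probability bounded below. Always extending the newest vertex would therefore give $\gtrsim k$ jumps on a single branch.
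\end{remark}

\subsection{Failure of Closeness}
Theorem~\ref{th:sharp} shows that branches with any given number of jumps eventually appear. A branch close to a given plan must also have bounded flow time. The \emph{flow time} of a vertex is the total duration of the flows on its branch. The next lemma shows that, within any bounded flow time, HyRRT continues only finitely many of its jumps.

\begin{lemma}\label{lem:freeze}
In Example~\ref{ex:integrator}, for each $T>0$, almost surely only finitely many reset vertices with flow time at most $T$ ever have a child.
\end{lemma}

\begin{proof}
Fix a large deterministic $k_0$. Let $H_k\in\cF_{k-1}$ be the event that $\cE_i$ holds for all $k_0<i\le k$, and let $H:=\bigcap_kH_k$. Since $\Pr(H)\to1$ as $k_0\to\infty$, it suffices to prove the claim on $H$. Let $\gamma:=(1-\beta)/8$. Constants may now depend on $k_0$, $T$, and the number of roots.

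\emph{Selection of a given vertex.} Let $k_0\le i<k$, and let $v$ be present after iteration $i$. If $v$ is nearest to a point $z\in\Omega$ at iteration $k$, then no iteration in $(i,k)$ added a vertex in $\Omega$ strictly closer to $z$. The set of such positions has measure $\gtrsim|z-x_v|^n$. The same holds with $\Sigma$ in place of $\Omega$. By Lemma~\ref{lem:cover}, the conditional probability that $H_k$ holds and this set is missed is at most $\exp(-c(k-i-1)|z-x_v|^n)$. Integrating over $z$ and using \eqref{eq:exweights} gives
\begin{equation}\label{eq:select}
\E[w_k(v)\mathbf 1_{H_k}\mid\cF_i]\lesssim\omega(i,k):=\min\Big\{\frac1{k-i},\frac{\log^2k}k\Big\}.
\end{equation}
Splitting the sum at $k-i=i/\log^2N$ and at $k=2i$ shows that
\begin{equation}\label{eq:rowsum}
\sum_{i<k\le N}\omega(i,k)\,(i/k)^\gamma\lesssim\log\log N .
\end{equation}

\emph{Durations of the edges.} Call an edge \emph{timed} if it is a flow that starts on $\partial\Omega$ or ends in $\interior\Omega$. Given the selected vertex, a timed edge of duration at most $t$ is added with probability $\lesssim t$. Indeed, the duration equals $t_k$ unless the flow is stopped early. A timed edge that is stopped early traverses a chord of $\Omega$. This takes time at least $2\cos\alpha>0$, where $\alpha$ is the angle between $u_k$ and the inward normal, and $\Pr(0<2\cos\alpha\le t)\lesssim t$. Consequently, for $\xi\ge1$ and given the selected vertex,
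\begin{equation}\label{eq:laplace}
\E\big[e^{-\xi\cdot\text{duration}}\,\mathbf 1\{\text{a timed edge is added}\}\big]\lesssim1/\xi .
\end{equation}
An untimed flow ends on $\partial\Omega$, so it can be followed only by a timed edge or a jump. A jump can be followed only by a timed edge. Thus, any three consecutive edges include a timed one.

\emph{Vertices of bounded flow time.} Let $Y_N$ count the vertices in $(k_0,N]$ with flow time at most $T$. The branch of such a vertex leaves the tree present after iteration $k_0$ through labels $k_1<\dots<k_p\le N$. The durations $\tau_1,\dots,\tau_p$ of these edges add up to at most $T$, so
\[
1\le e^{\xi T}N^\gamma\prod_{r=1}^pe^{-\xi\tau_r}(k_{r-1}/k_r)^\gamma .
\]
Sum over the labels and over the at most $2^p$ patterns of timed edges. Conditioning successively from the last edge and applying \eqref{eq:select}--\eqref{eq:laplace} gives
\[
\E[Y_N\mathbf 1_H]\lesssim e^{\xi T}N^\gamma\sum_{p\ge1}(K\log\log N)^p\,\xi^{-\lfloor p/3\rfloor}.
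\]
For $\xi:=\sqrt{\log N}$ and large $N$, the series is $\lesssim(\log\log N)^2$. Hence,
\begin{equation}\label{eq:few}
\E[Y_N\mathbf 1_H]\lesssim N^{2\gamma}.
\end{equation}
The same computation gives \eqref{eq:few} if each vertex $i$ is counted on $H_i$ instead of on $H$.

\emph{Children of a reset vertex.} Let $i>k_0$. Condition on $\cF_{i-1}$, on $v_i$, and on the decision to jump at iteration $i$. This determines the flow time of $i$, while $x_i$ still has the law of $Pu_i/4$. For a fixed $z$, let $F$ be the probability that an independent reset state is strictly closer to $z$ than $x_i$ is. Since $d\ge1$, the distance from $z$ to a reset state has no atoms, so $F$ is uniform on $[0,1]$.

Each later iteration at which the covering event holds creates a strictly closer vertex with probability at least $cF$. Thus, the probability that $H_k$ holds and $i$ is nearest to $z$ at iteration $k$ is at most
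\[
\int_0^1e^{-c(k-i-1)F}\,\mathrm dF\lesssim\frac1{k-i}.
\]
Only samples in $M_{R_k}$ can select $i$. The expected number of children of $i$, counted on $H$, is therefore
\[
\lesssim\mathbf 1_{H_i}\sum_{k>i}\frac{R_k^{n-d}}{k-i}\lesssim\mathbf 1_{H_i}\,i^{\beta-1}\log^3i\lesssim\mathbf 1_{H_i}\,i^{-4\gamma}.
\]
By \eqref{eq:few}, the reset vertices in $(N/2,N]$ with flow time at most $T$ have $\lesssim N^{-2\gamma}$ children in expectation on $H$. This bound is summable over powers of two, which proves the lemma.
\end{proof}

\begin{theorem}\label{th:never}
Consider Example~\ref{ex:integrator}, with integers $n>d\ge1$, $\delta\in(0,1/4]$, $T_m\in(0,1/12]$, and any finite set of roots in $X_0$, which may include $\phi_1(0,0)$. Then
\[
\lim_{\epsilon\to0}\Pr\big(\text{HyRRT ever finds a motion plan that is $\epsilon$-close to }\phi_1\big)=0 .
\]
\end{theorem}

\begin{proof}
Let $\phi'$ be such a plan, with $\epsilon\le1$. It has exactly one jump, say at time $t'$. Definition~\ref{def:close} at $(t',0)$ gives $t'<1+\epsilon$. At $(t',1)$, it gives $t\in[1,1+2\epsilon)$ with $|\phi'(t',1)-\phi_1(t,1)|<\epsilon$. Since $|\phi_1(t,1)|=t-1$, the reset vertex of $\phi'$ lies in $3\epsilon\B$. Its flow time is at most $2$, and it has a child because $M\cap X_f=\emptyset$.

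By Lemma~\ref{lem:freeze}, almost surely only finitely many reset vertices with flow time at most $2$ have a child. Almost surely, none of them is at the origin. Hence, the probability that one of them lies in $3\epsilon\B$ tends to zero with $\epsilon$.
\end{proof}

\begin{remark}
The margin $\delta'$ in Example~\ref{ex:integrator} can be taken arbitrarily small without changing the run of HyRRT. For small $\delta'$, the failure probability in the main theorem of \cite{hyrrt} therefore stays above $0.99$ for all $k$, and no constants $a$ and $b$ make that theorem true as stated. By dominated convergence, the same holds for randomly drawn roots. Nevertheless, HyRRT reaches $X_f$ almost surely, by Lemma~\ref{lem:cover}. An argument with a chain of balls, as in \cite{kleinbort}, places a vertex in each ball along the reference plan, but it does not place these vertices on one branch.
\end{remark}

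\section{Conclusion and Future Work}

For hybrid systems whose jumps land in a set of dimension $d<n$ and whose flows are steerable near that set, the branches of HyRRT contain at most $(1+o(1))\log\log k/\log(n/d)$ jumps if $d>0$, and at most $\log^*k+O(1)$ jumps if $d=0$. A single integrator with a linear reset attains the first bound. It also shows that inflation does not make HyRRT approximate a prescribed motion plan.

We have not proved that the bound for $d=0$ is attained. Assumption~\ref{as:steer} also excludes the bouncing ball and the walking robot of \cite{hyrrt,hyrrtlong}, for which one flow reaches only a lower-dimensional set. It remains open whether the same law holds for systems that need several flows to move in every direction.

\end{document}
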